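\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}

\title{A sharp threshold for uniformly sparse factorization of random Gram matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniformly sparse matrix factorization problem asks for a factorization $G=PP^T$ of a positive semidefinite matrix in which every column of $P$ has at most $s$ nonzero entries. It can be cast as a nonconvex split feasibility problem, but the global guarantees available for that formulation concern only stationary points. For a generic $n\times n$ matrix and a square factor, a dimension count forces $s\ge (n+1)/2$. We show that random Gram matrices attain this bound asymptotically, and that they do so efficiently: for every $\eps>0$, a randomized polynomial-time algorithm finds, with probability tending to one, an exact factor with at most $(\frac12+\eps)n$ nonzero entries in each column. The result holds for a large class of entry distributions, and it extends to rectangular factors, again at the counting bound. For the planted test matrices of Chen, Pong, Tan and Zeng with density $\theta$, we prove that the optimal column density is $\min\{\theta,\frac12\}$, and that their factorization problem can be solved in polynomial time whenever $\theta>\frac12$.
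\end{abstract}

\section{Introduction}

The uniformly sparse matrix factorization problem seeks, for a positive semidefinite $G\in\R^{n\times n}$, a square matrix $P$ with $G=PP^T$ and at most $s$ nonzero entries in each column. Since a symmetric matrix has $n(n+1)/2$ free entries, a generic $G$ requires $s\ge(n+1)/2$. The Cholesky factor meets this bound on average over its columns, but its first column is full. The difficulty is to spread the zeros evenly, and this is not always possible; see Remark~\ref{rem:main}.

The problem was posed by Chen, Pong, Tan and Zeng \cite[Section~7]{CPTZ}. Following the approach of Groetzner and D\"ur \cite{GD} to completely positive factorization, they wrote it as a split feasibility problem over the orthogonal group and applied a difference-of-convex algorithm. They proved that the iterates cluster at stationary points, which need not be solutions. In their experiments, however, random instances with $s/n\in\{0.6,0.7,0.8,0.9\}$ were solved to high accuracy, with iteration counts that rise steeply as $s/n$ decreases. This raises two questions: how small can $s$ be for a random matrix, and down to which $s$ can a true solution be found efficiently? Other work on sparse factors does not answer them. The methods of \cite{NP,AR,CSTZ} recover a planted factor by exploiting strong sparsity or Boolean structure. The literature on factor width \cite{BCPT,JMP} determines the number of sparse columns needed for structured matrices, such as banded and arrowhead matrices. We know of no earlier result which gives even the existence of a square factor with $s\le 0.99n$ for the Gram matrix of a square Gaussian matrix.

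In this paper, we show that for such a matrix the answer to both questions is the dimension count. More generally, let $G=WW^T$, where $W\in\R^{n\times m}$ has independent and identically distributed (i.i.d.) symmetric entries with finite moments, and prescribe any number of columns between $\min\{n,m\}$ and $m$. We give a polynomial-time algorithm that sees only $G$ and returns an exact factor whose column sparsity exceeds the counting bound by at most $\eps n$ (Theorem~\ref{thm:main}). The theorem also covers the planted matrices used in \cite{CPTZ}, and we determine their optimal sparsity at every density (Theorem~\ref{thm:planted}).

Our algorithm differs from that of \cite{CPTZ}. It builds $P$ one row at a time. Row $k$ must satisfy $k-1$ linear equations and one norm equation, and we look for a solution with about $k$ nonzero entries in well spread positions. A first stage finds approximate solutions by soft thresholding \cite{DMM} within the memory-free form of approximate message passing \cite{MaPing,RSF,Takeuchi,CO}. The matrix that drives this iteration is produced by the algorithm itself, and it has no rotational invariance. Universality of message passing for such matrices has been proved by expansions into graph sums in \cite{DLS,WZF,GJKP}, under bounds on the largest entries. We use the same type of expansion, but need only an averaged fourth-moment condition, and we show that the algorithm preserves this condition. A second stage turns small entries into exact zeros and enforces the bound on \emph{every} column. It combines vertex rounding in the spirit of Beck and Fiala \cite{BF} with an adaptive use of the column replication in \cite{GD}.

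Section~\ref{sec2} collects notation and known results, and Section~\ref{sec3} states the problem and the main theorems. Section~\ref{sec4} contains the universality argument. The two stages of the algorithm are analyzed in Sections~\ref{sec5} and~\ref{sec6}, and the planted matrices are treated in Section~\ref{sec7}.

\section{Notation and preliminaries}\label{sec2}

We write $[d]=\{1,\dots,d\}$, and $\|x\|_0$ for the number of nonzero entries of a vector $x$. For a matrix $M$, we let $\|M\|$, $\|M\|_F$ and $M^\dagger$ be its spectral norm, Frobenius norm and Moore--Penrose inverse, and we put
\[
\Phi(M):=\sum_{a,b}M_{ab}^4 .
\]
The entrywise power $M^{\circ j}$ satisfies $\|M^{\circ j}\|\le\|M\|^j$. For matrices called $W$, $X$ or $Y$, a lower case letter such as $w_k$ is the $k$th row viewed as a column vector, $W_k$ consists of the first $k$ rows, and $W_T$ consists of the columns in an index set $T$. The letter $Z$ denotes a standard Gaussian variable. All limits are taken as $n\to\infty$. We write $o_P(a_n)$ for a quantity whose ratio to $a_n$ tends to zero in probability, and ``with high probability'' means with probability tending to one.

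Let $\mathcal G$ be a multigraph in which loops are allowed and count twice in degrees. Suppose that each vertex has a finite index set, and that each edge $e=(a,b)$ carries a matrix $M^e$ of the matching size. The \emph{value} of $\mathcal G$ is
\[
{\rm val}(\mathcal G):=\sum_{(i_a)}\ \prod_{e=(a,b)}M^e_{i_ai_b},
\]
where the sum runs over all assignments of indices to the vertices. In a graph with even degrees, every edge cut has even size. Besides standard concentration inequalities, we use the following results.

\begin{enumerate}[{\rm (F1)}]
\item If $\mathcal G$ is connected with even degrees, all index sets have size at most $N$, and $\|M^e\|\le1$ for all $e$, then $|{\rm val}(\mathcal G)|\le N$ \cite[Theorem~9]{MS}.
\item A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $q$ classes is crossed by at least $2(q-1)$ edges \cite{NW,Tutte}. In particular, this holds for a $4$-edge-connected multigraph with one edge deleted.
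\item Let a $k\times m$ matrix have i.i.d.\ entries from a fixed law with mean zero, variance one and finite fourth moment. If $k/m\to a\in(0,1)$, then its extreme singular values are $(1\pm\sqrt a+o_P(1))\sqrt m$ \cite{BY}.
\item An $n\times n$ matrix $M$ with i.i.d.\ centered entries satisfies $\E\|M\|\le C\sqrt n\,(\E M_{11}^4)^{1/4}$ for an absolute constant $C$ \cite{Latala}.
\item In an $N\times N$ Hadamard matrix, keep each row with probability $a$ and each column with probability $b$, independently. The resulting submatrix has expected rank at least $(\min\{a,b\}-o(1))N$ as $N\to\infty$. Indeed, by \cite[Corollary~3.9]{AF}, the limit of its expected spectral distribution, normalized by $N$, has mass $\min\{a,b\}$ away from zero.
\end{enumerate}

\section{Problem statement and main results}\label{sec3}

Given a positive semidefinite $G\in\R^{n\times n}$ and integers $r$ and $s$, we consider the following problem, in which ${\bf p}_j$ is the $j$th column of $P$:
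\begin{equation}\label{prob}
{\rm Find}\ P\in\R^{n\times r}\ {\rm s.t.}\ G=PP^T\ {\rm and}\ \max_{j}\|{\bf p}_j\|_0\le s .
\end{equation}
If $G=BB^T$ with $B\in\R^{n\times r}$, this is the split feasibility problem of finding an orthogonal $Q$ for which $BQ$ has $s$-sparse columns. Let $s_r(G)$ be the least $s$ for which \eqref{prob} is solvable.

We study $G=WW^T$ with a random $W\in\R^{n\times m}$. Throughout, $m/n$ and $r/n$ have positive finite limits, and
\[
\ell:=\min\{n,m\}\le r\le m,\qquad s_*:=\frac{n\ell-\ell(\ell-1)/2}{r}.
\]
For $r=n$ we have $s_*=(n+1)/2$.

\begin{definition}[{\bf Admissible matrices}]\label{def:adm}
Let $\nu$ be a fixed symmetric law with variance one and finite moments of all orders. We call $W$ \emph{admissible} if there are a filtration $(\F_k)$ and a matrix $\tilde W$ such that
\begin{enumerate}[{\rm (i)}]
\item $w_k$ and $\tilde w_k$ are $\F_k$-measurable, and $\tilde w_k$ is independent of $\F_{k-1}$ and has i.i.d.\ entries with law $\nu$;
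\item $\|W_{\lfloor an\rfloor}-\tilde W_{\lfloor an\rfloor}\|=o_P(\sqrt n)$ for every fixed $a\in(0,1)$.
\end{enumerate}
\end{definition}

A matrix with i.i.d.\ entries of law $\nu$ is admissible. Computation is understood in the real-number model, with square roots, symmetric eigendecompositions and Gaussian or uniform samples among the basic operations.

\begin{theorem}[{\bf Factorization at the counting bound}]\label{thm:main}
Let $W$ be admissible and $G=WW^T$. For every $\eps_0>0$, there is a randomized polynomial-time algorithm that, given $G$, returns with high probability a matrix $P\in\R^{n\times r}$ with
\[
PP^T=G\quad{\rm and}\quad\max_j\|{\bf p}_j\|_0\le s_*+\eps_0n .
\]
If $W$ also has a density, then $s_r(G)\ge s_*$ almost surely, and hence $s_r(G)/s_*\to1$ in probability.
\end{theorem}

In the \emph{planted model} of \cite[Section~7.1]{CPTZ}, $W$ is obtained from an $n\times n$ standard Gaussian matrix by keeping the $s$ entries of largest modulus in each column and setting the others to zero.

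\begin{theorem}[{\bf The planted model}]\label{thm:planted}
In the planted model with $s/n\to\theta\in(0,1)$, we have
\[
s_n(WW^T)/n\to\min\{\theta,\tfrac12\}\quad\mbox{in probability}.
\]
If $\theta>\frac12$, then \eqref{prob} with $r=n$ is solved with high probability by a randomized polynomial-time algorithm.
\end{theorem}

\begin{remark}\label{rem:main}
\begin{enumerate}[{\rm (i)}]
\item Some assumption on $G$ is necessary. If \eqref{prob} is solvable, the Cauchy--Schwarz inequality gives ${\bf 1}^TG{\bf 1}\le s\tr G$. For $G={\bf 11}^T+aI$ with $a>0$, this forces $s\ge n/(1+a)$.
\item The least $r$ for which \eqref{prob} is solvable is the factor-width-$s$ rank of \cite{BCPT,JMP}. Let $W$ be admissible with a density, let $m\ge n$, and let $s/n\to\theta>\lim n/(2m)$. Theorem~\ref{thm:main} shows that this rank is $(1+o_P(1))\max\{n,n^2/(2s)\}$.
\end{enumerate}
\end{remark}

The lower bounds in both theorems rest on the next lemma.

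\begin{lemma}\label{lem:count}
Let $\R^\Omega$ be the space of $n\times m$ matrices supported on a set $\Omega$, and let $W$ have a density on $\R^\Omega$. If the differential of $V\mapsto VV^T$ on $\R^\Omega$ has rank at least $N$ at some point, then $s_r(WW^T)\ge N/r$ almost surely.
\end{lemma}
\begin{proof}
The matrices $PP^T$, where $P\in\R^{n\times r}$ has fewer than $N$ nonzero entries, form a semialgebraic set of dimension less than $N$. The differential has rank at least $N$ on a dense open subset of $\R^\Omega$, so the preimage of that set has empty interior. Being semialgebraic, the preimage has measure zero.
\end{proof}

When $\Omega$ contains all positions, the rank at a matrix of rank $\ell$ is $n\ell-\ell(\ell-1)/2$. This proves the lower bound in Theorem~\ref{thm:main}.

\section{Universality for flat partial isometries}\label{sec4}

In this section, $d\le m$, the ratio $d/n$ has a positive limit, and $\alpha\in(0,1)$ is fixed.

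\begin{definition}[{\bf Flatness}]
A sequence of matrices $R\in\R^{d\times m}$ is \emph{$\alpha$-flat} if $\Pi:=RR^T$ is an orthogonal projector and
\[
\Phi(R)+\Phi(\Pi-\alpha I)=o(n).
\]
\end{definition}

Flatness implies $\sum_j|\Pi_{jj}-\alpha|=o(n)$, so that $\Pi$ has rank $\alpha d+o(n)$. We first show that most graph sums in flat matrices are negligible.

\begin{lemma}\label{lem:graph}
Let $\mathcal G$ be a fixed connected multigraph whose degrees are even and at least four. Suppose that its edges carry matrices of size $O(n)$ and norm at most one, and that $\Phi(M^e)=o(n)$ for all edges but one exceptional edge. Then ${\rm val}(\mathcal G)=o(n)$.
\end{lemma}
\begin{proof}
Suppose first that a nonexceptional edge $e$ is a loop. Then ${\rm val}(\mathcal G)=\sum_aM^e_{aa}y_a$, where $\|y\|^2$ is the value of two copies of $\mathcal G-e$ glued at the vertex of $e$. By (F1), $\|y\|^2=O(n)$. Since $\sum_a(M^e_{aa})^2=o(n)$, the claim follows. We now assume that there is no such loop.

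We reduce to the $4$-edge-connected case. If $\mathcal G$ has a cut with two edges, one of its sides does not contain the exceptional edge. Let $U$ be a minimal vertex set that has exactly two boundary edges and does not contain the exceptional edge. Then $|U|\ge2$, because a single vertex would carry a nonexceptional loop. Sum over all indices outside $U$. This replaces the outside, together with the two boundary edges, by one edge carrying a matrix $N$. The outside is connected, so $\tr(NN^T)^q$ is the value of a connected graph with even degrees. Applying (F1) and letting $q\to\infty$ gives $\|N\|\le1$. Each cut of the new graph has as many edges as the boundary in $\mathcal G$ of one of its two sides. By minimality, the new graph is therefore $4$-edge-connected. Its new edge is taken as the exceptional one.

Now let $\mathcal G$ be $4$-edge-connected, and fix a nonexceptional edge $e$. By (F2), $\mathcal G-e$ has edge-disjoint spanning trees $\mathcal T_1$ and $\mathcal T_2$. All rows and columns of our matrices have norm at most one. Summing over leaves one at a time, we get
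\[
\sum_{(i_a)}\prod_{e'=(a,b)\in\mathcal T_j}(M^{e'}_{i_ai_b})^2=O(n),\qquad j=1,2 .
\]
Fix $\delta>0$ and write $M^e=M_1+M_2$, where $M_1$ holds the entries of modulus at most $\delta$. Take absolute values in the graph sum, and bound by one all factors that belong neither to $e$ nor to the trees. By the Cauchy--Schwarz inequality, $M_1$ contributes $O(\delta n)$. For $M_2$, insert $e$ into $\mathcal T_1$ in exchange for another edge, and sum over leaves until only $e$ remains. The contribution is $O(\sqrt n\,\|M_2\|_F)$, which is $o(n)$ because $\|M_2\|_F^2\le\delta^{-2}\Phi(M^e)$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

Let $\tilde w\in\R^m$ have i.i.d.\ entries with law $\nu$, and let $\xi^0,\xi^1\in\R^d$ be standard Gaussian vectors, all three being independent. A \emph{polynomial vector} is obtained from $R\tilde w$, $\xi^0$ and $\xi^1$ by a formula that does not depend on $n$ and uses only linear combinations, multiplication by $\Pi$, and entrywise products of three vectors.

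\begin{lemma}\label{lem:univ}
Let $R$ be $\alpha$-flat, and let $u$ and $u'$ be polynomial vectors. There are constants $a_1,a_2,a_3$, depending only on $\alpha$ and the formulas, such that for all deterministic $M$ and $M'$ of norm at most one,
\begin{equation}\label{bilinear}
\begin{aligned}
u^TMu'&=\tr\big(M[a_1\Pi+a_2(I-\Pi)]\big)+o_P(n),\\
u^TM'\tilde w&=a_3\tr(M'R^T)+o_P(n).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Put $\Psi=\Pi-\alpha I$. Then
\begin{equation}\label{algebra}
RR^T=\alpha I+\Psi,\qquad\Psi^2=\alpha(1-\alpha)I+(1-2\alpha)\Psi,\qquad\Psi R=(1-\alpha)R .
\end{equation}
By linearity, we may assume that $u$ and $u'$ are monomials. A monomial is an entrywise product of an odd number of factors, each of which is $\xi^0$, $\xi^1$, $R\tilde w$, or $\Psi$ times a monomial. Each left-hand side in \eqref{bilinear} is then a sum indexed by a tree. We regard the edge carrying $M$ or $M'$ as exceptional.

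Compute the expectation by the moment--cumulant formula. By symmetry, the random factors are grouped into blocks of even size. A pair of factors from $\xi^0$ or from $\xi^1$ identifies two vertices. A block of factors from $\tilde w$ yields a vertex with index set $[m]$, weighted by a cumulant of $\nu$. We call such vertices outer, and the others inner. Sum out the outer vertices of degree two, which have weight one. This produces edges carrying $RR^T$ or $M'R^T$. Here and below, we expand by \eqref{algebra} and contract the edges that carry $I$. We obtain a linear combination of graphs with the following properties: all degrees are even, the inner vertices induce a connected subgraph, and each outer vertex has degree at least four and only inner neighbors.

Next, sum out any inner vertex of degree two that does not carry a loop. If it meets the exceptional edge, absorb the other matrix into that edge, and otherwise use \eqref{algebra}. Its two edges cannot both lead to outer vertices, for then it would be the only inner vertex and the outer degrees would be at most two. Hence the listed properties persist, and no outer vertex disappears.

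Repeating this operation, we end either with a graph to which Lemma~\ref{lem:graph} applies, or with a single inner vertex carrying only the exceptional loop. In the second case, no cumulant of order above two is involved, and the value is $\tr(M\Psi^j)$ or $\tr(M'R^T\Psi^j)=(1-\alpha)^j\tr(M'R^T)$ for some $j$. So the expectations have the asserted form.

Finally, the variance is a sum over those groupings of two copies of the tree in which some block meets both copies. These yield connected graphs with even degrees, so the variance is $O(n)$ by (F1).
\end{proof}

We call a random vector $u$ \emph{approximable} if, for each $\delta>0$, there is a polynomial vector $\hat u$, whose formula does not depend on $R$ or $\nu$, with $\limsup\Prob(\|u-\hat u\|^2>\delta n)\le\delta$. Lemma~\ref{lem:univ} extends to approximable vectors. Indeed, the choices $M=\Pi$, $M=I-\Pi$ and $M'=R$ show that the constants of the approximants converge as $\delta\to0$.

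\begin{remark}\label{rem:unif}
An $o_P(n)$ estimate that holds along every sequence of deterministic data satisfying our hypotheses is uniform in those data, since otherwise one could select a violating sequence. Such estimates therefore remain valid for random $R$, $M$ and $M'$, provided that flatness holds in probability and the hypotheses on the remaining variables hold conditionally on them. One instance is the \emph{Haar model} $R=O^TR_0$. Here $O$ is a uniformly random orthogonal matrix, and $R_0$ has an identity block of order $\lfloor\alpha d\rfloor$ and zeros elsewhere. This model is flat in probability, because all entries of $R$ and $\Pi-\alpha I$ have fourth moments $O(n^{-2})$.
\end{remark}

\section{Constructing a nearly sparse factor}\label{sec5}

From now on, $\eps>0$ is small, $1/\eps$ is an integer, and $d=\lfloor(1-\eps)r\rfloor$. The other $r-d$ columns are held in reserve for Section~\ref{sec6}.

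\subsection{A single row}

Let $\alpha\in[\eps,1-2\eps]$ and $p=\alpha+\eps$. Define $\lambda>0$ and $\mu$ by
\[
\Prob(|Z|>\lambda)=p,\qquad\mu=p^{-2}\,\E(|Z|-\lambda)_+^2 .
\]
The next inequality is the reason why the counting bound can be reached. It will ensure that a sparse solution of the linear equations for a row is short enough to be completed to a solution of the norm equation.

\begin{lemma}\label{lem:short}
It holds that $\alpha(2-\alpha)\mu<1$.
\end{lemma}
\begin{proof}
Let $V$ be distributed as $|Z|-\lambda$ given $|Z|>\lambda$. Its density on $(0,\infty)$ is proportional to $e^{-\lambda x-x^2/2}$, and integration by parts gives $\E V^2=1-\lambda\E V$. The ratio $\E V^2/\E V$ is the mean of the density proportional to $xe^{-\lambda x-x^2/2}$. It decreases in $\lambda$, so it is at most $\sqrt{\pi/2}$. Thus $\E V^2\le(1+\lambda\sqrt{2/\pi})^{-1}$. Since $2-p=1+\Prob(|Z|\le\lambda)<1+\lambda\sqrt{2/\pi}$, we conclude that
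\[
\alpha(2-\alpha)\mu<p(2-p)\mu=(2-p)\E V^2<1 .\qedhere
\]
\end{proof}

In particular, $\alpha\mu<1$. Set
\[
\tau^2=\frac{\alpha(1-\alpha)}{1-\alpha\mu},\qquad
\eta(x)=\frac{{\rm sign}(x)(|x|-\lambda\tau)_+}{p},\qquad
f(x)=\eta(x)-x,\qquad
\sigma^2=\frac{m/d-\mu\tau^2}{\eps}.
\]
Gaussian integration by parts gives $\E f(\tau Z)^2=(\mu-1)\tau^2$, and a direct calculation shows that
\begin{equation}\label{fixed}
\E f'(\tau Z)=0,\qquad\E f'(\tau Z)^2=\frac{1-p}{p},\qquad
\tau^2=\alpha+\frac{\alpha}{1-\alpha}\E f(\tau Z)^2 .
\end{equation}
Lemma~\ref{lem:short} is equivalent to $\mu\tau^2<1$. Hence $\tau<1$, and $\sigma\ge1$ because $m/d\ge1+\eps$.

\begin{algo}[${\sf SpRow}$]\label{alg1}\

\noindent{\bf Step 0.} Take an integer $t$, a projector $\Pi$ on $\R^d$ and a vector $g$ in its range. Draw independent standard Gaussian vectors $\xi^0,\xi^1\in\R^d$, and set $z^0=\tau\xi^0$.

\noindent{\bf Step 1.} For $i=0,\dots,t-1$, with $f$ applied entrywise, set
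\[
z^{i+1}=g-\frac{1}{1-\alpha}(\Pi-\alpha I)f(z^i).
\]

\noindent{\bf Step 2.} Let $T=\{j:|z^t_j|>\lambda\tau\}$. Let $\zeta$ be the projection of $\xi^1$ onto the space of vectors in $\ker\Pi$ that are supported on $T$. Return $T$, $\zeta$ and $v=\eta(z^t)+\sigma\zeta$.
\end{algo}

Both $v$ and $\zeta$ are supported on $T$. Let $D$ be the coordinate projector onto $T$.

\begin{proposition}\label{prop:row}
Let $R$ be $\alpha$-flat, and run ${\sf SpRow}$ with $\Pi=RR^T$ and $g=Rw$. Suppose that $\|w-\tilde w\|^2=o_P(n)$ and that $(w,\tilde w)$ is independent of $(\xi^0,\xi^1)$. Then, up to errors $o_P(n)$:
\begin{enumerate}[{\rm (i)}]
\item $\|\Pi v-g\|^2\le2(1-\eps)^td$, $\|v\|^2=m$, $\|\zeta\|^2=\eps d$ and $\langle v,\zeta\rangle=\sigma\eps d$;
\item \eqref{bilinear} holds for $u=u'=v$ and for $u=u'=\zeta$, also with $w$ in place of $\tilde w$;
\item $\sum_jb_j(D_{jj}-p)=0$ for every deterministic $b\in[-1,1]^d$;
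\item $D\Pi D$ has $\alpha d$ eigenvalues that are at least $\eps^2/25$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The iterates.} Let $\hat f$ be a truncation of the Hermite expansion of $f$ with respect to the law of $\tau Z$, rescaled so that $\E\hat f(\tau Z)^2=\E f(\tau Z)^2$. It is an odd polynomial with $\E\hat f'(\tau Z)=0$. Let $\hat z^i$ be the iterates obtained from $\hat f$ and $\tilde w$. They are polynomial vectors. By Lemma~\ref{lem:univ} with $M=I$, their joint empirical moments of even total degree have the same limits as in the Haar model. We show in Appendix~\ref{app} that these limits are the moments of a centered Gaussian sequence $(Z^i)$, in which $Z^0$ has variance $\tau^2$ and is independent of the other terms, and
\begin{equation}\label{SE}
\E Z^{i+1}Z^{j+1}=\alpha+\frac{\alpha}{1-\alpha}\E\hat f(Z^i)\hat f(Z^j).
\end{equation}
By \eqref{fixed}, every $Z^i$ has variance $\tau^2$. Empirical averages of even, almost everywhere continuous functions of polynomial growth therefore converge to their Gaussian expectations. Since $f$ is Lipschitz, induction on $i$ gives
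\[
\|z^i-\hat z^i\|^2\le C_i\,n\,\E[(f-\hat f)(\tau Z)^2]+o_P(n),
\]
with $C_i$ independent of $\hat f$. Let $\hat f\to f$. We see that $z^i$ and $\eta(z^i)$ are approximable, that $\|\eta(z^t)\|^2/d\to\mu\tau^2$, and that the limiting inner products of the $z^i$ obey \eqref{SE} with $f$ in place of $\hat f$.

The limiting correlations $\rho_i$ of $z^i$ and $z^{i+1}$ thus satisfy $\rho_0=0$ and $\rho_{i+1}=H(\rho_i)$. By the Hermite expansion and \eqref{fixed}, $H$ is a power series with nonnegative coefficients, $H(1)=1$, and
\[
H'(1)=\frac{\alpha(1-p)}{(1-\alpha)p}\le1-\eps .
\]
Hence $1-\rho_t\le(1-\eps)^t$. As $\Pi v-g=\Pi(z^t-z^{t+1})$, the first claim in (i) follows.

\emph{The support.} Fix an integer $j\ge1$ and $\delta>0$. Polynomials are dense in Gaussian $L^{2j}$, and a Gaussian law has no atom at $\pm\lambda\tau$. So we can choose an even polynomial $q$ and a truncation $\hat f$ such that $\hat D={\rm diag}\,q(\hat z^t)$ satisfies
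\begin{equation}\label{Dhat}
\tr(D-\hat D)^{2j}\le\delta n\quad\mbox{with high probability}.
\end{equation}
Write $q(x)=q(0)+xq_1(x)$ with $q_1$ odd, and apply \eqref{bilinear} with $M={\rm diag}(b)$. Since $\sum_a|\Pi_{aa}-\alpha|=o(n)$, the sum $\sum_ab_a\hat D_{aa}$ equals a constant times $\sum_ab_a$, up to $o_P(n)$. Taking $b={\bf 1}$ identifies the constant as $\E q(\tau Z)$. Letting $\delta\to0$ proves (iii).

Let $N$ be any fixed product of copies of $D$ and $\Pi$. By \eqref{Dhat} and H\"older's inequality for Schatten norms, replacing $D$ by $\hat D$ changes $N$ by an arbitrarily small multiple of $\sqrt n$ in Frobenius norm. Since $\xi^1$ is independent of $D$ and $\hat D$, the vector $N\xi^1$ is approximable. Moreover, $\tr N=(\xi^1)^TN\xi^1+o_P(n)$. Consequently, the spectral distribution of $D\Pi D$ converges in probability to the same limit as in the Haar model.

In the Haar model, condition on $w$, $\xi^0$ and the vectors $Of(z^i)$ and $z^{i+1}$ for $i<t$. Then $D$ is fixed, and $O$ is uniform subject to prescribed images of $2t$ vectors. Such a matrix can be generated from a uniform $O'$, independent of $D$, by at most $2t$ reflections. A perturbation of bounded rank does not affect the limit, so we may take $\Pi$ independent of $D$. Its range is then the range of a standard Gaussian matrix $\Xi\in\R^{d\times\lfloor\alpha d\rfloor}$. By (F3), the $\lfloor\alpha d\rfloor$ largest singular values of $D\Pi$ are at least
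\[
\frac{\sigma_{\min}(D\Xi)}{\|\Xi\|}=\frac{\sqrt p-\sqrt\alpha}{1+\sqrt\alpha}+o_P(1)\ge\frac\eps4+o_P(1).
\]
So the limit has mass $\alpha$ on $[\eps^2/16,1]$ and mass $1-\alpha$ at zero. This proves (iv).

\emph{The vector $\zeta$.} Since $\Pi$ has rank $\alpha d+o(n)$, (iv) shows that only $o_P(n)$ eigenvalues of $D\Pi D$ lie in $(0,\eps^2/25)$. Hence the projector $\Lambda$ used in Step~2 has rank $|T|-\alpha d+o_P(n)=\eps d+o_P(n)$, and
\[
\|\Lambda-(D-D\Pi D)^j\|_F^2\le(1-\eps^2/25)^{2j}d+o_P(n).
\]
Thus $\zeta=\Lambda\xi^1$ and $v$ are approximable, which gives (ii). By the independence of $\xi^1$, we have $\|\zeta\|^2=\eps d+o_P(n)$ and $\langle\eta(z^t),\zeta\rangle=o_P(n)$. The rest of (i) follows from the definition of $\sigma$.
\end{proof}

\subsection{All rows}

Set $n_0=\lfloor(1-3\eps)\ell\rfloor$. By (F3) and admissibility, there is a constant $A\ge1$ such that, with high probability,
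\begin{equation}\label{sv}
\mbox{all singular values of $W_k$ lie in $[\sqrt n/A,\,A\sqrt n]$ for every $k\le n_0$}.
\end{equation}
We work on this event. Formally, the construction is stopped at the first $k$ that violates \eqref{sv}.

For a step length $h>0$, put $\alpha_i=\eps+ih$ and $k_i=\lfloor\alpha_id\rfloor$. We take $\eps$ small enough that $k_0<n_0/2$. Write $\gamma_k=(G_{1k},\dots,G_{k-1,k})^T$.

\begin{algo}[${\sf SpFact}_{\rm I}$]\label{alg2}\

\noindent{\bf Step 0.} Let $Y_{k_0}$ be the square root of the leading $k_0\times k_0$ block of $G$, multiplied by a uniformly random $k_0\times d$ matrix with orthonormal rows. Perform Steps 1 and 2 for $k=k_0+1,\dots,n_0$.

\noindent{\bf Step 1.} Let $\kappa=k_i$ be the largest of $k_0,k_1,\dots$ below $k$, and set $p_k=\alpha_i+\eps$. Obtain $(T_k,\zeta_k,v_k)$ from ${\sf SpRow}$ with
\[
\alpha=\alpha_i,\qquad\Pi=Y_\kappa^\dagger Y_\kappa,\qquad g=Y_\kappa^\dagger(G_{1k},\dots,G_{\kappa k})^T .
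\]

\noindent{\bf Step 2.} Let $y_k$ be a projection of $v_k$ onto $\{y\in\R^d:Y_{k-1}y=\gamma_k,\ \|y\|^2=G_{kk}\}$.
\end{algo}

For large $n$, every $\alpha_i$ that occurs is at most $1-2\eps$. By construction, $Y_kY_k^T=W_kW_k^T$. We enlarge $\F_k$ by all random choices made for the first $k$ rows, both here and in Section~\ref{sec6}. The constants $c$ and $C$ below depend only on $\eps$ and the limits of $m/n$ and $r/n$, and $C$ may change from line to line. In particular, they do not depend on $\delta$, $h$ or $t$.

\begin{proposition}\label{prop:I}
There are $c,C>0$ such that, for every $\delta>0$, one can choose $h$ and $t$ for which the following hold with probability $1-o(1)$, uniformly over $k_0<k\le n_0$ and over $\F_{k-1}$-measurable matrices $E$ with $\|E\|\le1$:
\begin{enumerate}[{\rm (i)}]
\item $\|y_k-v_k\|^2\le\delta n$, $\|Y_{k-1}\zeta_k\|^2\le\delta n^2$, $\|\zeta_k\|^2\le Cn$ and $\langle v_k,\zeta_k\rangle\ge cn$;
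\item $\|Ev_k\|^2+\|E\zeta_k\|^2\le C\|E\|_F^2+\delta n$;
\item $(Y_{k-1})_{T_k}$ has at least $k-1-\delta n$ singular values that are at least $2c\sqrt n$.
\end{enumerate}
Moreover, all but $o_P(n)$ indices $j\in[d]$ satisfy
\begin{equation}\label{balance}
\sum_{k_0<i\le k}\big(1_{\{j\in T_i\}}-p_i\big)\le\eps n\quad\mbox{for all }k\le n_0 .
\end{equation}
\end{proposition}
\begin{proof}
Put $R_k=Y_k^\dagger W_k$. Then $\Pi_k=R_kR_k^T$ and $\Pi_k'=R_k^TR_k$ are the projectors onto the row spaces of $Y_k$ and $W_k$, and $g=R_\kappa w_k$ in Step~1. Let $u_k$ and $u_k'$ be the unit vectors in the directions of $(I-\Pi_{k-1})v_k$ and $(I-\Pi'_{k-1})w_k$. Then
\begin{equation}\label{update}
y_k=R_{k-1}w_k+\|(I-\Pi'_{k-1})w_k\|\,u_k,\qquad
R_k=R_{k-1}+u_ku_k'^T,\qquad\Pi_k=\Pi_{k-1}+u_ku_k^T .
\end{equation}
We take $t$ so large that $2(1-\eps)^t\le\eps^2$.

\emph{Flatness is preserved.} We show by induction on $i$ that $R_{k_i}$ is $\alpha_i$-flat in probability. The number of induction steps is bounded. For $i=0$, all entries of $R_{k_0}$ and $\Pi_{k_0}-\alpha_0I$ have fourth moments $O(n^{-2})$, by rotational invariance.

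Suppose that the claim holds for $\kappa=k_i$. By Remark~\ref{rem:unif}, Proposition~\ref{prop:row} applies conditionally on $\F_{k-1}$, uniformly over $k_i<k\le k_{i+1}$. Let $a_1$ and $a_2$ be the constants in \eqref{bilinear} for $v_k$. They are nonnegative, and $\|v_k\|^2=m+o_P(n)$ shows that they are at most $C$. The same bound holds for $\zeta_k$. Also, $\|g\|^2=\kappa+o_P(n)$, so that $\|\Pi_\kappa v_k\|^2\le d+o_P(n)$ by the choice of $t$. Hence $a_2\ge\eps$. Now apply \eqref{bilinear} to $(I-\Pi_{k-1})M(I-\Pi_{k-1})$ and $(I-\Pi_{k-1})M'(I-\Pi'_{k-1})$, where $M$ and $M'$ are $\F_{k-1}$-measurable with bounded norms. Since $(I-\Pi_{k-1})R_\kappa=0$, we obtain
\begin{equation}\label{iso}
u_k^TMu_k=\frac{\tr(M(I-\Pi_{k-1}))}{d-k+1}+o_P(1),\qquad u_k^TM'u_k'=o_P(1).
\end{equation}
We may also take for $M$ an independent diagonal matrix of random signs. This gives $\E\|u_k\|_4^4=\E(u_k^TMu_k)^2\to0$.

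Put $N_k=(kI-d\,\Pi_k)/(d-k)$. These matrices have bounded norms, and
\[
N_k-N_{k-1}=\frac{d}{d-k}\left(\frac{I-\Pi_{k-1}}{d-k+1}-u_ku_k^T\right).
\]
For any matrices $N$ and $H$,
\[
\Phi(N+H)-\Phi(N)\le4\langle N^{\circ3},H\rangle+8\sum_{a,b}\big(N_{ab}^2H_{ab}^2+H_{ab}^4\big).
\]
Apply this to the increments of $N_k$ and of $R_k$. The first term is $o_P(1)$ by \eqref{iso}. For $H=uu'^T$ with unit vectors $u$ and $u'$, the sum is at most $\|N\|^2\|u\|_4^2+\|u\|_4^4$. The additional summand in $N_k-N_{k-1}$ has entries $O(1/n)$ and contributes $O(1/n)$. So the positive parts of the increments of $\Phi(N_k)+\Phi(R_k)$ are bounded and are uniformly $o_P(1)$. Their sum over the block has expectation $o(n)$, which completes the induction.

\emph{The estimates.} Item (ii) follows from \eqref{bilinear} with $M=E^TE$. The matrices $R_{k-1}-R_\kappa$ and $\Pi_{k-1}-\Pi_\kappa$ have norm at most one and rank at most $hd+1$. Together with Proposition~\ref{prop:row} and $\Pi_\kappa\zeta_k=0$, this gives
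\[
\|R_{k-1}w_k-\Pi_{k-1}v_k\|^2+\|\Pi_{k-1}\zeta_k\|^2\le C\big(h+(1-\eps)^t\big)n+o_P(n).
\]
By \eqref{update}, the remaining component of $y_k-v_k$ has length
\[
\big|\|(I-\Pi'_{k-1})w_k\|-\|(I-\Pi_{k-1})v_k\|\big|\le C\|R_{k-1}w_k-\Pi_{k-1}v_k\|+o_P(\sqrt n).
\]
Here we used that $\|w_k\|^2-\|v_k\|^2=o_P(n)$, and that the first norm on the left is at least $\sqrt n/A$. Item (i) follows for small $h$ and large $t$. By Proposition~\ref{prop:row}(iv) and \eqref{sv}, $(Y_\kappa)_{T_k}$ has $\kappa-o_P(n)$ singular values that are at least $\eps\sqrt n/(5A)$. Adding rows does not decrease singular values, so (iii) holds for small $h$.

Finally, use Proposition~\ref{prop:row}(iii) with $b_j$ equal to the sign of $\Prob(j\in T_k\,|\,\F_{k-1})-p_k$. Summing over $k$ gives
\[
\E\sum_{j,k}\big|\Prob(j\in T_k\,|\,\F_{k-1})-p_k\big|=o(n^2).
\]
Markov's inequality, and Azuma's inequality for each $j$, now yield \eqref{balance}.
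\end{proof}

\section{Constructing an exactly sparse factor}\label{sec6}

The factor $Y$ has two defects. Its entries outside the sets $T_k$ are small on average but not zero, and our estimates say nothing about a small set of exceptional columns. We remove both defects by building a second factor $X$ close to $Y$. A column of $X$ that accumulates too many nonzero entries is replaced by $K$ copies, and each later row uses only a few of these copies.

To \emph{split} an index $j\in[d]$, we enlarge the ambient space by a $(K-1)$-dimensional space $F_j$. We then choose an orthonormal basis $e_{j,1},\dots,e_{j,K}$ of $\R e_j\oplus F_j$ with $e_j=K^{-1/2}\sum_le_{j,l}$. Let $S$ be the current set of split indices and $F=\bigoplus_{j\in S}F_j$. The rows of $X$ lie in $\R^d\oplus F$. At the end, they are expressed in the basis formed by the $e_j$ with $j\notin S$ and the $e_{j,l}$ with $j\in S$. In the rows built before $j$ is split, each copy has the same zeros as column $j$.

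Put $L=2A/\sqrt\eps$. Fix a multiple $K$ of $1/\eps$ so large that, for large $n$,
\begin{equation}\label{K}
\omega:=\frac{4L^2}{\eps^3K}\le1\quad{\rm and}\quad5\sqrt{\omega(n+r)}\le\frac{\sqrt{\eps n}}{4A}.
\end{equation}
While row $k$ is being built, $X=[X^0\ \ X^F]$ denotes the matrix of the first $k-1$ rows, decomposed along $\R^d\oplus F$.

\begin{algo}[${\sf SpFact}_{\rm II}$]\label{alg3}\

\noindent{\bf Step 0.} Set $X_{k_0}=Y_{k_0}$ and $S=\emptyset$. Perform Steps 1--5 for $k=k_0+1,\dots,n_0$.

\noindent{\bf Step 1.} Split each $j\notin S$ for which more than $\sum_{k_0<i<k}p_i+4\eps n$ of the entries $x_{ij}$, $k_0<i<k$, are nonzero. Abort if $\dim F>r-d$ or $\|X^F\|>\sqrt{\eps n}/(4A)$.

\noindent{\bf Step 2.} Set $\bar v=v_k+(X^0)^\dagger(\gamma_k-X^0v_k)$. Let $\bar\zeta$ be the projection of $\zeta_k$ onto $\{u\in\R^d:X^0u=0,\ u_S=0\}$.

\noindent{\bf Step 3.} For each $j\in S$, divide its copies into $1/\eps$ groups of equal size and exempt one group at random. Let $\mathcal I$ be the set of the other copies. For $(j,l)\in\mathcal I$, draw independent Bernoulli variables $\beta_{jl}$ with mean $\eps$, and set
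\[
\rho_{jl}=(\beta_{jl}/\eps-1)\,K^{-1/2}\,\bar v_j\,1_{\{|\bar v_j|\le L\}} .
\]
Let $N=I-(X^0)^\dagger X$. Let $\varphi_k$ be the least-norm element of $F$ with $\langle N\varphi_k,e_{j,l}\rangle=\rho_{jl}$ for all $(j,l)\in\mathcal I$. Set $\bar x=\bar v+N\varphi_k$.

\noindent{\bf Step 4.} Let $T=T_k\setminus S$ and $J=[d]\setminus(T_k\cup S)$. Let $V\subseteq\R^{k-1}$ be spanned by the eigenvectors of $X_TX_T^T$ with eigenvalues below $c^2n$. Draw a random vertex $\chi$, with mean $\eps{\bf 1}$, of the polytope
\[
\big\{\chi\in[0,1]^J:\ X_J\big(({\bf 1}-\chi/\eps)\circ u_J\big)\perp V\ \mbox{ for }u=\bar x\mbox{ and }u=\bar\zeta\big\},
\]
where $\circ$ is the entrywise product. For $u\in\{\bar x,\bar\zeta\}$, let $u'$ agree with $u$ outside $J\cup T$, and set
\[
u'_J=(\chi/\eps)\circ u_J,\qquad u'_T=u_T+X_T^\dagger X_J\big(({\bf 1}-\chi/\eps)\circ u_J\big).
\]

\noindent{\bf Step 5.} Set $x_k=\bar x'+a\bar\zeta'$, where $a$ is a real solution of least modulus of $\|\bar x'+a\bar\zeta'\|^2=G_{kk}$. If there is no solution, call the row \emph{dense} and choose any $x_k\in\R^d$ with $X^0x_k=\gamma_k$ and $\|x_k\|^2=G_{kk}$.
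\end{algo}

\begin{lemma}\label{lem:welldef}
Until it aborts, ${\sf SpFact}_{\rm II}$ is well defined and maintains $X_kX_k^T=W_kW_k^T$. With high probability, it never aborts because of $\|X^F\|$.
\end{lemma}
\begin{proof}
By \eqref{sv} and Step~1, $X^0$ has full row rank and $\|(X^0)^\dagger\|\le2A/\sqrt n$. Thus $XN=0$, and
\[
\|N\varphi-\varphi\|\le\tfrac12\sqrt\eps\,\|\varphi\|\quad\mbox{for all }\varphi\in F .
\]
In the basis $(e_{j,l})_l$, the space $F_j$ consists of the vectors with sum zero. Any values on the nonexempt copies extend to such a vector by spreading minus their sum over the $\eps K$ exempt copies. This multiplies the norm by at most $\eps^{-1/2}$. Hence the restriction map $F\to\R^{\mathcal I}$ is onto, with least singular value at least $\sqrt\eps$. The system in Step~3 differs from it by at most $\sqrt\eps/2$ in norm. So that system is solvable, and $\rho\mapsto\varphi_k$ is linear with norm at most $2/\sqrt\eps$.

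The polytope in Step~4 contains $\eps{\bf 1}$. To draw $\chi$, start there and repeatedly move along a line in the current minimal face to one of its two endpoints, with the probabilities that preserve the mean. After at most $d$ moves we reach a vertex. Since $V^\perp$ lies in the range of $X_T$, we have $Xu'=Xu$. Hence $X\bar x'=\gamma_k$ and $X\bar\zeta'=0$. A dense row exists because $\ker X^0\ne\{0\}$ and
\[
\begin{bmatrix}X^0(X^0)^T&\gamma_k\\ \gamma_k^T&G_{kk}\end{bmatrix}
=W_kW_k^T-\begin{bmatrix}X^F(X^F)^T&0\\0&0\end{bmatrix}\succeq0 .
\]

Given all choices made before the $\beta_{jl}$ are drawn, the $\rho_{jl}$ are independent, centered and bounded by $L/(\eps\sqrt K)$. Conditionally on those choices, we therefore have
\begin{equation}\label{subg}
\E\exp\langle b,\varphi_k\rangle\le\exp(\omega\|b\|^2/2)\quad\mbox{for all }b .
\end{equation}
Regard the $\varphi_k$ as the rows of a matrix $H$ with $r-d$ columns. Iterating \eqref{subg} shows that $b'^THb$ is subgaussian with variance proxy $\omega$ for all fixed unit vectors $b$ and $b'$. A union bound over $\frac14$-nets, which involve at most $9^{n+r}$ pairs, gives $\|H\|\le5\sqrt{\omega(n+r)}$ with high probability. Each row of $X^F$ is the corresponding $\varphi_k$ or zero, so \eqref{K} finishes the proof.
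\end{proof}

\begin{proposition}\label{prop:II}
Let $\delta$ in Proposition~\ref{prop:I} be sufficiently small. Then, with high probability, ${\sf SpFact}_{\rm II}$ does not abort, and every column of its output has at most
\[
k_0+\sum_{k_0<k\le n_0}p_k+10\eps n
\]
nonzero entries.
\end{proposition}
\begin{proof}
Let $S_k$ be the set $S$ after the splitting for row $k$, and put
\[
\Delta_k=\delta n+\frac1n\|X_{k-1}-Y_{k-1}\|_F^2+|S_k| .
\]
Let $E_1=(X^0-Y_{k-1})/(2A\sqrt n)$. Let $U$ be the row space of $X^0$, and let $E_2$ be the projector onto the orthogonal complement of $U$ in $U+{\rm span}\{e_j:j\in S_k\}$. Both matrices are $\F_{k-1}$-measurable, have norm at most one, and have squared Frobenius norm at most $\Delta_k$. Call row $k$ \emph{regular} if items (i)--(iii) of Proposition~\ref{prop:I} hold for both $E_1$ and $E_2$. Only $o_P(n)$ rows are irregular.

\emph{The error in a regular row.} We have
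\[
\gamma_k-X^0v_k=Y_{k-1}(y_k-v_k)-(X^0-Y_{k-1})v_k,\qquad
\|\zeta_k-\bar\zeta\|^2\le\frac{4A^2}{n}\|X^0\zeta_k\|^2+\|E_2\zeta_k\|^2 .
\]
In addition, $\|N\varphi_k\|^2\le C|S_k|$ by the bound on $\rho$. Hence $\|\bar x-v_k\|^2+\|\bar\zeta-\zeta_k\|^2\le C\Delta_k$. In Step~4, $X_T^\dagger$ is applied only to vectors in $V^\perp$, so $\|u'-u\|\le C\|u_J\|$. Since $v_k$ and $\zeta_k$ vanish on $J$, it follows that
\[
\|\bar x'-y_k\|^2+\|\bar\zeta'-\zeta_k\|^2\le C\Delta_k .
\]
Recall that $G_{kk}=\|y_k\|^2$. Thus there is a constant $c_1>0$, independent of $\delta$, such that $\Delta_k\le c_1n$ implies
\[
\big|\|\bar x'\|^2-G_{kk}\big|\le C\sqrt{n\Delta_k},\qquad\langle\bar x',\bar\zeta'\rangle\ge cn/2,\qquad\|\bar\zeta'\|^2\le Cn ,
\]
and such that the equation in Step~5 then has a solution with $|a|\le C\sqrt{\Delta_k/n}$. In this case the row is not dense, and
\begin{equation}\label{rowerr}
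\|x_k-y_k\|^2\le C\Delta_k .
\end{equation}
Every row satisfies $\|x_k-y_k\|^2\le4A^2n$, so \eqref{rowerr} also holds when $\Delta_k>c_1n$.

\emph{The number of split indices.} We say that a dense or irregular row \emph{charges} all indices in $[d]$, and that any other row charges the indices with $0<\chi_j<1$. A vertex of the polytope has at most $2\dim V$ fractional coordinates. Consider a regular row. The matrix $X^0-Y_{k-1}$ has at most $\Delta_k/c^2$ singular values above $c\sqrt n$. By Proposition~\ref{prop:I}(iii), Weyl's inequality and interlacing,
\[
\dim V\le\delta n+\Delta_k/c^2+|S_k| .
\]
A regular row can be dense only if $\Delta_k>c_1n$. So every regular row charges at most $C\Delta_k$ indices.

If $j$ is not yet split and $x_{kj}\ne0$, then $j\in T_k$, or $\chi_j=1$, or row $k$ charges $j$. The event $\chi_j=1$ has conditional probability at most $\eps$. By Azuma's inequality, with high probability it occurs in at most $2\eps n$ rows for every $j$. An index that satisfies \eqref{balance} must then be charged at least $\eps n$ times before it is split. Therefore
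\[
|S_k|\le o_P(n)+\frac{C}{\eps n}\sum_{k_0<i<k}\Delta_i .
\]
Combining this with \eqref{rowerr}, we obtain, simultaneously for all $k$ that are reached,
\[
\Delta_k\le\delta n+o_P(n)+\frac Cn\sum_{k_0<i<k}\Delta_i .
\]
The discrete Gronwall inequality gives $\Delta_k\le2e^C\delta n$ for all these $k$, with high probability. Since $C$, $c_1$ and $K$ do not depend on $\delta$, we can choose $\delta$ so that this bound is at most $\min\{c_1n,\eps r/K\}$. Then $\dim F\le r-d$ throughout. By Lemma~\ref{lem:welldef} the algorithm does not abort, and only irregular rows can be dense.

\emph{The column counts.} By Step~1, column $j$ receives at most $k_0+\sum_kp_k+4\eps n+1$ nonzero entries while it is not split. Consider a copy $(j,l)$ and a row $k$ that is built after the split and is not dense. Steps 4 and~5 do not change the components along $\R e_j\oplus F_j$. Hence
\[
\langle x_k,e_j\rangle=\bar v_j+\langle N\varphi_k,e_j\rangle ,
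\]
and $\langle x_k,e_{j,l}\rangle=0$ whenever $(j,l)\in\mathcal I$, $\beta_{jl}=0$ and $|\bar v_j|\le L$. A nonzero entry in this copy thus requires one of the events
\[
|\langle x_k,e_j\rangle|>L/2,\qquad(j,l)\notin\mathcal I,\qquad\beta_{jl}=1,\qquad|\langle N\varphi_k,e_j\rangle|>L/2 .
\]
The first occurs in at most $4A^2n/L^2=\eps n$ rows, because $\|X_{n_0}\|\le A\sqrt n$. Each of the others has conditional probability at most $\eps$. For the last one, this follows from Chebyshev's inequality, since $\langle N\varphi_k,e_j\rangle=\langle N\varphi_k-\varphi_k,e_j\rangle$ is centered with variance at most $\omega\le1$. By Azuma's inequality, with high probability these three events together occur in at most $4\eps n$ rows for every copy. Adding the $o_P(n)$ dense rows gives the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run ${\sf SpFact}_{\rm I}$ and ${\sf SpFact}_{\rm II}$, and pad the output with zero columns to get $X\in\R^{n_0\times r}$. Since $G$ has rank at most $\ell\le r$, we can compute $B\in\R^{n\times r}$ with $BB^T=G$. The first $n_0$ rows of $B$ have the same Gram matrix as the rows of $X$. So we can compute an orthogonal $Q$ that maps the former to the latter. Put $P=BQ$. Then $PP^T=G$.

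Since $p_k\le k/d+\eps$, Proposition~\ref{prop:II} shows that, with high probability,
\[
\max_j\|{\bf p}_j\|_0\le k_0+\frac{\ell(\ell+1)}{2d}+11\eps n+(n-n_0)\le n-\ell+\frac{\ell(\ell+1)}{2r}+C_0\eps n ,
\]
where $C_0$ depends only on the limits of $m/n$ and $r/n$. Either $\ell=n$ or $\ell=r$, and in both cases the right-hand side equals $s_*+C_0\eps n$. It remains to take $\eps\le\eps_0/C_0$. The parameters $\eps$, $K$, $\delta$, $h$ and $t$ do not depend on $n$, and each row requires $O(n)$ standard operations on matrices of size $O(n)$. The running time is therefore polynomial. The lower bound was proved after Lemma~\ref{lem:count}.
\end{proof}

\section{The planted model}\label{sec7}

In this section, $W$ follows the planted model with $s/n\to\theta\in(0,1)$. Its entries are dependent, which is the reason for the generality of Definition~\ref{def:adm}.

\begin{lemma}\label{lem:adm}
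After multiplication by a constant depending only on $\theta$, the matrix $W$ is admissible.
\end{lemma}
\begin{proof}
Let $\psi$ be the inverse of $x\mapsto\Prob(|Z|>x)$. The $(s+1)$st largest modulus in column $j$ of the Gaussian matrix is $\psi(u_j)$, where $u_j$ is the $(s+1)$st smallest of $n$ independent uniform variables. Given $u_j$, the support of the column is a uniformly random set of size $s$. Its nonzero entries are i.i.d.\ copies of $\pm\psi(u_jV)$, with $V$ uniform on $(0,1)$. So, using independent uniform variables $U_{kj}$, $V_{kj}$ and random signs $\varsigma_{kj}$, we may write
\[
w_{kj}=\varsigma_{kj}1_{\{U_{kj}\le\pi_{kj}\}}\psi(u_jV_{kj}),\qquad
\tilde w_{kj}=\varsigma_{kj}1_{\{U_{kj}\le\theta\}}\psi(\theta V_{kj}),
\]
where $\pi_{kj}=(s-|\{i<k:w_{ij}\ne0\}|)/(n-k+1)$. Let $\F_k$ be generated by the $u_j$ and the variables of the first $k$ rows. Then Definition~\ref{def:adm}(i) holds after normalizing the variance.

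Fix $a<1$ and a small $\delta>0$. By Hoeffding's inequalities for sampling with and without replacement, with high probability all $u_j$ and all $\pi_{kj}$ with $k\le an$ are within $\delta$ of $\theta$. This event does not involve the signs. On it, $|w_{kj}-\tilde w_{kj}|\le b_{kj}$ for $k\le an$, where
\[
b_{kj}=\sup_{|\pi-\theta|\le\delta,\ |u-\theta|\le\delta}\big|1_{\{U_{kj}\le\pi\}}\psi(uV_{kj})-1_{\{U_{kj}\le\theta\}}\psi(\theta V_{kj})\big| .
\]
The $b_{kj}$ are i.i.d., and $\E b_{11}^4\to0$ as $\delta\to0$ by dominated convergence. By the contraction principle for random signs and (F4), the expectation of $\|W_{\lfloor an\rfloor}-\tilde W_{\lfloor an\rfloor}\|$ on this event is $O(\sqrt n\,(\E b_{11}^4)^{1/4})$. This proves (ii).
\end{proof}

Since $W$ has no density on $\R^{n\times n}$, the lower bound needs a separate argument.

\begin{lemma}\label{lem:rank}
Let $\Omega$ be the support of $W$. At some point of $\R^\Omega$, the differential of $V\mapsto VV^T$ on $\R^\Omega$ has rank at least $(\min\{\theta,\frac12\}-o_P(1))n^2$.
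\end{lemma}
\begin{proof}
First let $\Omega$ contain each position independently with probability $s/n$. Conditioning on all columns having exactly $s$ positions yields the planted support, and this event has probability at least $(n+1)^{-n}$. It thus suffices to prove the bound in the independent model, with a failure probability that is exponentially small in $n^2$.

Fix $\delta>0$ and a large power of two $q$, and put $b=\lfloor(1-\delta)n/q\rfloor$. Let $H$ be a Hadamard matrix of order $q$, scaled to be orthogonal. A \emph{system} consists of disjoint row sets $I_1,\dots,I_b$ and disjoint column sets $J_1,\dots,J_b$, all of size $q$. Given a system, let $V$ equal $H$ on each $I_i\times J_i$ and zero elsewhere. For $E\in\R^\Omega$ and $i<j$, the $I_i\times I_j$ block of $EV^T+VE^T$ is
\[
E_{ij}H^T+HE_{ji}^T=(E_{ij}+HE_{ji}^TH)H^T,
\]
where $E_{ij}$ is the $I_i\times J_j$ block of $E$. Different pairs $i<j$ involve disjoint sets of variables.

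Let $\Omega_1$ and $\Omega_2$ be the sets of free positions of $E_{ij}$ and $E_{ji}^T$. The map $M\mapsto HMH$ is represented by a scaled Hadamard matrix of order $q^2$. The rank contributed by the pair $(i,j)$ is $|\Omega_1|$ plus the rank of the submatrix with rows outside $\Omega_1$ and columns in $\Omega_2$. By (F5), for large $q$ and $n$ its expectation is at least
\[
(\theta+\min\{\theta,1-\theta\}-\delta)q^2=(\min\{2\theta,1\}-\delta)q^2 .
\]
The contributions of the pairs are independent and bounded, and there are at most $(n!)^2$ systems. By Hoeffding's inequality, outside an event of the required small probability, the total contribution is at least $(\min\{2\theta,1\}-2\delta)q^2\binom b2$ for \emph{every} system.

It remains to find a system with $V\in\R^\Omega$. Outside another such event, $\Omega$ has density at least $\theta/2$ in every submatrix with at least $\delta n$ rows and at least $\delta n$ columns. For large $n$, each such submatrix contains a full $q\times q$ block, by the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}. So the blocks $I_i\times J_i\subseteq\Omega$ can be chosen greedily. Since $\delta$ is arbitrary, the lemma follows.
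\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Given $\Omega$, the matrix $W$ has a density on $\R^\Omega$. Lemmas~\ref{lem:count} and~\ref{lem:rank} thus give the lower bound on $s_n(WW^T)$. The factor $W$ shows that $s_n(WW^T)\le s$. By Lemma~\ref{lem:adm} and Theorem~\ref{thm:main}, for every $\eps_0>0$ a factor with column sparsity at most $(n+1)/2+\eps_0n$ is computed with high probability. This gives the upper bound. If $\theta>\frac12$, the choice $\eps_0<\theta-\frac12$ yields a solution of \eqref{prob}.
\end{proof}

\section{Conclusion and future work}

For the random Gram matrices considered here, the dimension count is asymptotically the only obstruction to uniformly sparse factorization, and sparsity $s_*+\eps_0n$ can be reached in polynomial time. In particular, the planted instances of \cite{CPTZ} are efficiently solvable at every density above $\frac12$, which includes all the densities tested there.

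Several questions remain. Our constants grow quickly as $\eps_0\to0$, and we make no claim about practical speed. We also do not prove that the algorithm of \cite{CPTZ} itself succeeds above the threshold. For $\theta<\frac12$, we determine the optimal sparsity in the planted model but give no efficient way to attain it. It would be interesting to know whether a square Wishart matrix has $s_n(G)=\lceil(n+1)/2\rceil$ exactly. Finally, a row-by-row construction also makes sense for completely positive factorization. There the nonlinearity is not odd and no exceptional entries are allowed, so Sections~\ref{sec4} and~\ref{sec6} would both need new arguments.

\appendix
\section{Proof of \eqref{SE} in the Haar model}\label{app}

We use the conditioning method of Bolthausen \cite{Bolt}, as adapted to Haar matrices in \cite{RSF,Takeuchi}, and we drop the hats on $f$ and $z^i$. Put $g_0=R_0\tilde w$ and $\Lambda_0=(R_0R_0^T-\alpha I)/(1-\alpha)$. The iteration reads
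\[
a^i=Of(z^i),\qquad b^{i+1}=g_0-\Lambda_0a^i,\qquad z^{i+1}=O^Tb^{i+1}.
\]
Here $\|g_0\|^2/d\to\alpha$, $\tr\Lambda_0/d\to0$ and $\tr\Lambda_0^2/d\to\alpha/(1-\alpha)$.

Condition on $g_0$, $z^0$ and the vectors computed so far. Then $O$ is uniform subject to the relations $Of(z^j)=a^j$ and $Oz^{j+1}=b^{j+1}$ that have already been used. The image of a new vector under $O$ or $O^T$ is therefore the sum of two terms. The first is the known image of its projection onto the old vectors. The second is a uniformly random vector of the remaining length, orthogonal to the old images. If the normalized Gram matrices have nonsingular limits, this second term equals a fixed multiple of a fresh standard Gaussian vector plus a negligible vector. By a negligible vector we mean a combination of the vectors at hand with coefficients $o_P(1)$. Such a vector does not affect limits of empirical moments.

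We show by induction that, up to negligible vectors, the $z^i$ and the $a^i$ are fixed linear combinations of two independent families of Gaussian vectors, both independent of $g_0$, and that their limiting covariance matrices are nonsingular. Suppose that this holds for $z^0,\dots,z^i$ and $a^0,\dots,a^{i-1}$.

Since $\E f'(\tau Z)=0$, Gaussian integration by parts gives $\E Z^jf(Z^l)=0$ for $j,l\le i$. Also, $f(Z^0),\dots,f(Z^i)$ are linearly independent, because $f$ is not constant and $(Z^0,\dots,Z^i)$ has a positive density. In the limit, the projection of $f(z^i)$ onto the old vectors thus involves only the vectors $f(z^j)$. So $a^i$ has the asserted form, and $\langle a^i,a^j\rangle/d\to\E f(Z^i)f(Z^j)$. It follows that, for $j,l\le i$,
\[
\frac{\langle b^{l+1},a^j\rangle}{d}\to0,\qquad
\frac{\langle b^{l+1},b^{j+1}\rangle}{d}\to\alpha+\frac{\alpha}{1-\alpha}\E f(Z^l)f(Z^j).
\]
The latter limits form a positive definite matrix, whose diagonal entries equal $\tau^2$ by \eqref{fixed}. In the limit, the projection of $b^{i+1}$ onto the old vectors involves only $b^1,\dots,b^i$. Hence $z^{i+1}$ is, up to a negligible vector, a combination of $z^1,\dots,z^i$ and a fresh Gaussian vector, with the covariances \eqref{SE}. This completes the induction. \qed

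\end{document}
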